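\documentclass[preprint]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bE}{\mathbf{E}}

\begin{document}
\title{Validity and breakdown of Griffiths inequalities for gauge glasses with non-Gaussian disorder on the Nishimori line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study $XY$ and $Z_q$ gauge glasses on the Nishimori line, on arbitrary finite lattices, with independent complex couplings that have finite exponential moments but need not be Gaussian.
We prove the first Griffiths inequality for every such model: the quenched pressure is non-decreasing in each local inverse temperature.
We prove the second inequality, the corresponding monotonicity of correlations, whenever the disorder is an exponential tilt of a rotation-invariant law. This covers every $XY$ gauge glass in the class.
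For the $Z_q$ gauge glass with $Z_q$-valued random phases, the second inequality holds on all lattices if and only if $q\le6$. For each finite $q\ge7$ it fails on a triangle.
If all admissible disorder laws are allowed, it holds exactly for Ising and $XY$ spins.
These results extend the Gaussian Griffiths inequalities of Okuyama and Ohzeki and answer their question about non-Gaussian disorder.
\end{abstract}
\maketitle

\section{Introduction}

Much of the rigorous theory of ferromagnets rests on the Griffiths inequalities~\cite{Griffiths,KS}.
The first implies that strengthening an interaction cannot lower the pressure, and the second that it cannot lower a correlation function.
Ginibre~\cite{Ginibre} proved them by a single argument for the $XY$ model and for the $Z_q$ clock models with any $q$.

In a spin glass the interactions are frustrated, and these proofs are unavailable.
On the Nishimori line~\cite{Nishimori}, however, gauge symmetry can take the place of positivity.
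Morita, Nishimori and Contucci~\cite{MNC} obtained both inequalities there for the Gaussian Ising spin glass, and Kitatani~\cite{Kitatani} removed the Gaussian assumption for Ising spins.
Recently, Okuyama and Ohzeki~\cite{OO} proved both inequalities for the gauge glasses of Ozeki and Nishimori~\cite{ON} with Gaussian couplings.
Their proof uses Gaussian integration by parts, and they asked whether the inequalities survive for other disorder distributions.
The question includes two standard models in which only the phases of the couplings are random.
One is the random-phase $XY$ model, whose long-range order in dimensions $d\ge3$ was established by Garban and Spencer~\cite{GS}.
The other is the random-bond clock model, which arises in the study of decohered quantum codes~\cite{VL}.

Here we answer this question for the models of Ref.~\cite{OO}, replacing the independent Gaussian couplings by arbitrary independent couplings on the Nishimori line with finite exponential moments.
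The first inequality always holds.
The second holds for isotropic disorder, and therefore for all $XY$ gauge glasses in the class.
For clock spins with $Z_q$-valued phases, it holds when $q\le6$ and fails when $7\le q<\infty$, in contrast with both the ferromagnetic and the Gaussian case.
For general disorder it fails for every finite $q\ge3$.
The counterexamples vary the inverse temperature of one bond while the others are held fixed.

Our proofs use the well-known interpretation of the Nishimori line as Bayesian inference~\cite{Iba}, in which each coupling is a noisy observation of the spins.
For the first inequality, we bound the second moment of the information gained from one observation by the bond energy.
For isotropic disorder, we use the representation of the von Mises law by Brownian motion with drift, due to Gordon and Hudson~\cite{GH} and developed by Pitman and Yor~\cite{PY}. It allows a weaker coupling to be simulated from a stronger one.
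For clock disorder with $q=5,6$, such a simulation is not always possible.
We work instead with a quadratic comparison of noise channels, which Makur and Polyanskiy~\cite{MP} identified with the ``less noisy'' order of information theory.
In our setting it reduces to the positivity of an electrical network with some negative conductances.

Section~II defines the models and states the theorems, Section~III contains the proofs, and Section~IV discusses what remains open.

\section{Model and results}
\subsection{Model}

Let $\Lambda$ be a finite set of sites.
The spin space $\Phi$ is either the circle $\mathbb{R}/2\pi\mathbb{Z}$, for which we write $q=\infty$, or its subgroup of finite order $q\ge2$.
Let $\mu$ be the uniform probability measure on $\Phi^\Lambda$.
A \emph{character} is a function $\chi(\phi)=\exp(i\sum_j m_j\phi_j)$ with integers $m_j$.

The interaction terms are labelled by a finite set $B$.
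Each $b\in B$ carries a non-constant character $\chi_b$, a local inverse temperature $\beta_b\ge0$ and a complex coupling $\omega_b$.
The random potential and the partition function are
\begin{align}
U=-\sum_{b\in B}\beta_b\,\Re\bigl[\omega_b\chi_b(\phi)\bigr],
\qquad
Z=\int d\mu(\phi)\,e^{-U}.
\label{model}
\end{align}
The two-body terms of Ref.~\cite{OO} are $b=(ij,m)$ with $\chi_b=e^{im(\phi_i-\phi_j)}$. Fields and many-body terms are also allowed.
The range of $\chi_b$ is a group $G_b$ of order $q_b$.
It is the unit circle if $q=\infty$. Otherwise it consists of the $q_b$-th roots of unity, where $q_b\ge2$ divides $q$.

A \emph{reference law} for $b$ is a probability measure $\nu_b$ on $\mathbb{C}$ that is invariant under multiplication by $G_b$ and satisfies $\int e^{s|\omega|}d\nu_b<\infty$ for all $s$.
On the Nishimori line, the couplings are independent with laws
\begin{align}
e^{\beta_b\Re\omega-\psi_b(\beta_b)}\,d\nu_b(\omega),
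\qquad
\psi_b(\beta)=\log\int e^{\beta\Re\omega}\,d\nu_b(\omega).
\label{NL}
\end{align}
We move along the line by changing $\beta_b$ in both Eq.~\eqref{model} and Eq.~\eqref{NL}, with $\nu_b$ fixed.
For Ising spins this is the parametrization of Ref.~\cite{Kitatani}.

We call $\nu_b$ \emph{isotropic} if it is invariant under all rotations of $\mathbb{C}$.
We say that it is \emph{of clock type} if $q_b<\infty$ and it is supported on $\{rz:r\ge0,\ z\in G_b\}$.
Neither condition restricts the distribution of the amplitude $|\omega_b|$.

Write $\langle\cdots\rangle$ for the thermal average and $\E[\cdots]$ for the average over the disorder~\eqref{NL}.
The quenched pressure and the correlation function of a character $\chi$ are
\begin{align}
P=\E[\log Z],\qquad C_\chi=\E[\langle\Re\chi\rangle].
\end{align}
For instance, $\chi=e^{im(\phi_i-\phi_j)}$ gives $C_\chi=\E[\langle\cos m(\phi_i-\phi_j)\rangle]$.

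\subsection{Examples}

\paragraph{Gaussian gauge glasses.}
Let $\nu_b$ be the centered isotropic Gaussian law with variance $\sigma_b^2$ per real component.
The law~\eqref{NL} then has mean $\beta_b\sigma_b^2$.
This gives the Ising, $XY$, $Z_q$ and gauge-invariant Potts models of Ref.~\cite{OO}, up to terms that do not depend on the spins. The parameter used there is $x_b=\sigma_b^2\beta_b^2$.

\paragraph{Ising spin glass.}
For $q=2$, only $\Re\omega_b$ enters the potential, and its reference law is an arbitrary symmetric law with exponential moments. The $\pm J$ model is an example.

\paragraph{Random-phase $XY$ model.}
For $q=\infty$, every reference law is isotropic.
Taking $\nu_b$ uniform on the unit circle gives
\begin{align}
U=-\sum_{\langle ij\rangle}\beta_{ij}\cos(\phi_i-\phi_j+\theta_{ij}),
\label{phase}
\end{align}
where $\theta_{ij}$ has the von Mises density, proportional to $e^{\beta_{ij}\cos\theta}$.

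\paragraph{Random-bond clock model.}
For finite $q$, taking $\nu_b$ uniform on the $q$-th roots of unity gives Eq.~\eqref{phase} with $\theta_{ij}\in\Phi$, drawn with probability proportional to $e^{\beta_{ij}\cos\theta}$.
This law is of clock type.

\paragraph{Chiral clock model.}
Rotating the preceding reference law by a fixed angle $\alpha$ gives Eq.~\eqref{phase} with $\theta_{ij}\in\alpha+\Phi$, again with weights $e^{\beta_{ij}\cos\theta}$.

\subsection{Main Results}

The theorems below concern the model~\eqref{model} with the disorder~\eqref{NL}.

\begin{theorem}[First Griffiths inequality]
\label{first}
For every $2\le q\le\infty$, every choice of reference laws and every $b\in B$,
\begin{align}
\frac{\partial P}{\partial\beta_b}\ge0 .
\end{align}
\end{theorem}

\begin{theorem}[Second Griffiths inequality]
\label{second}
Suppose that the term $b$ satisfies one of the following conditions:
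\begin{enumerate}
\item[(i)] $\nu_b$ is isotropic;
\item[(ii)] $\nu_b$ is of clock type and $q_b\le6$;
\item[(iii)] $q_b=2$.
\end{enumerate}
Then, for every character $\chi$ and arbitrary reference laws of the other terms,
\begin{align}
\frac{\partial C_\chi}{\partial\beta_b}\ge0 .
\label{G2}
\end{align}
\end{theorem}

The bound $q_b\le6$ is optimal, and the clock-type assumption in (ii) cannot be dropped.

\begin{theorem}[Breakdown of the second inequality]
\label{fail}
Consider the model~\eqref{phase} on a triangle with bonds $12$, $23$, $31$, and let $C(\beta_{12},\beta_{23},\beta_{31})=\E[\langle\cos(\phi_1-\phi_2)\rangle]$.
In each of the following cases there are finite positive inverse temperatures such that
\begin{align}
\beta_{23}<\beta_{23}',\qquad
C(\beta_{12},\beta_{23},\beta_{31})>C(\beta_{12},\beta_{23}',\beta_{31}).
\end{align}
\begin{enumerate}
\item[(a)] The random-bond clock model with any $7\le q<\infty$.
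\item[(b)] The chiral clock model with any $3\le q<\infty$ and a suitable angle $\alpha$.
\end{enumerate}
\end{theorem}

Theorems~\ref{second} and~\ref{fail} together give the following classification.

\begin{corollary}
For fixed finite $q$, inequality~\eqref{G2} holds in all models with reference laws of clock type if and only if $q\le6$.
For fixed $2\le q\le\infty$, it holds in all models with arbitrary reference laws if and only if $q=2$ or $q=\infty$.
\end{corollary}

\begin{remark}
The Gaussian case of Theorems~\ref{first} and~\ref{second} is due to Refs.~\cite{MNC,OO}, which also give explicit formulas for the derivatives. The case $q=2$ is due to Ref.~\cite{Kitatani}.
\end{remark}

\begin{remark}
Consider the nearest-neighbor random-phase $XY$ model, or the random-bond clock model with $q\le6$, on $\mathbb{Z}^d$ with $\beta_{ij}=\beta$.
Setting $\beta_b=0$ deletes a bond. By Theorem~\ref{second}, the free-boundary two-point functions therefore increase with the volume to limits $C_{0j}(\beta)$, and these limits are non-decreasing in $\beta$.
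Hence there is a single $\beta_c\in[0,\infty]$ such that $\liminf_{|j|\to\infty}C_{0j}(\beta)$ vanishes for $\beta<\beta_c$ and is positive for $\beta>\beta_c$.
For the $XY$ model with $d\ge3$, long-range order at large $\beta$ and exponential decay at small $\beta$ (Theorem~1.3 and Remark~2 of Ref.~\cite{GS}) give $0<\beta_c<\infty$.
\end{remark}

\begin{remark}
\label{dependent}
As in Ref.~\cite{OO}, the couplings of different harmonics on one bond are independent.
A Nishimori line also exists for an interaction $-\beta V(\phi_i-\phi_j+\theta)$, where $V$ is a general function of mean zero and $\theta\in\Phi$ has weight $e^{\beta V(\theta)}$. The harmonics of $V$ then share one random phase.
In that larger class, even the pressure can decrease with $\beta$.
\end{remark}

\section{Proof of main results}

We first recall the Bayesian form of the gauge transformation~\cite{Nishimori,Iba}.
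Draw $\phi$ from $\mu$, independently draw couplings $\tilde\omega_b$ from the laws~\eqref{NL}, and set $\omega_b=\tilde\omega_b\overline{\chi_b(\phi)}$.
Denote the expectation by $\bE$.
By invariance of the $\nu_b$, the pair $(\phi,\omega)$ has density $e^{-U-\sum_b\psi_b}$ with respect to $\mu\otimes\prod_b\nu_b$.
The conditional law of $\phi$ given $\omega$ is thus the Gibbs measure.
Shifting the spins shows that $Z(\omega)=Z(\tilde\omega)$ and $\langle\chi\rangle_\omega=\chi(\phi)\langle\chi\rangle_{\tilde\omega}$. Therefore
\begin{align}
P=\bE[\log Z(\omega)],\qquad
C_\chi=\Re\,\bE\bigl[\overline{\chi(\phi)}\langle\chi\rangle_\omega\bigr]
=\bE\bigl|\bE[\chi(\phi)\mid\omega]\bigr|^2 .
\label{bayes}
\end{align}

Fix $b$, and let $\omega'$ collect the other couplings.
The law of $(\phi,\omega')$ does not depend on $\beta_b$.
Put $X=\overline{\chi_b(\phi)}$ and $Y=\omega_b=X\tilde\omega_b$.
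Let $Q$ be the conditional law of $X$ given $\omega'$, and let $f(x)=\bE[\chi(\phi)\mid\omega',X=x]$.
In the next two subsections we condition on $\omega'$, continue to write $\bE$, and abbreviate $\beta_b,\nu_b,\psi_b,G_b,q_b$ to $\beta,\nu,\psi,G,q$.

The term $b$ multiplies the partition function by $e^{L(Y)}$, where
\begin{align}
L(y)=\log\int e^{\beta\Re(y\bar x)}\,dQ(x),
\end{align}
and $Y$ has law $e^{L-\psi}d\nu$.
By Eq.~\eqref{bayes}, Theorems~\ref{first} and~\ref{second} follow if, respectively,
\begin{align}
F(\beta)=\int Le^{L-\psi}\,d\nu
\qquad\text{and}\qquad
\Gamma(\beta)=\bE\bigl|\bE[f(X)\mid Y]\bigr|^2
\end{align}
are non-decreasing for every probability measure $Q$ on $G$ and every bounded $f$.
The exponential moments justify differentiation under the integrals. By continuity we may assume $\beta>0$.

\subsection{Proof of Theorem~\ref{first}}

Set $H=\beta\,\partial_\beta L$ and $D=H-L$.
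With $\lambda(s)=\log\int e^{s\beta\Re(y\bar x)}dQ(x)$, we have $D(y)=\lambda'(1)-\lambda(1)=\int_0^1s\lambda''(s)\,ds$.
Since $\lambda''$ is the variance of a variable bounded in modulus by $\beta|y|$,
\begin{align}
0\le D(y)\le\tfrac12\beta^2|y|^2 .
\label{Dbound}
\end{align}
Differentiating $\int e^{L-\psi}d\nu=1$ shows that $a:=\beta\psi'(\beta)$ equals $\bE[H(Y)]$. Completing the square, we find
\begin{align}
\beta F'(\beta)=a+\bE[(H-a)L]
=a+\bE[(H-a)(H-a-D)]
\ge a-\tfrac14\bE[D^2].
\end{align}
It therefore suffices to show that
\begin{align}
\bE[D^2]\le4a,\qquad\text{or equivalently}\qquad\int(4H-D^2)\,e^L\,d\nu\ge0 .
\label{key}
\end{align}

The functions $L$, $H$ and $D$ do not involve $\nu$, so the second form is linear in $\nu$.
A $G$-invariant law is a mixture of uniform laws on $G$-orbits, and we may thus take $\nu$ uniform on one orbit.
Under $\nu$ we then have $\beta y=re^{i\theta}$, with $r$ fixed and $\theta$ uniform on $q$ equally spaced angles, or on the circle if $q=\infty$.
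For $q=2$ the integrand depends only on $\Re y$, so we may assume $\theta\in\{0,\pi\}$.
Let
\begin{align}
g(s)=\log\int e^{s\cos\theta}\,d\nu .
\end{align}
This function is convex with $g(0)=g'(0)=0$, and $\psi=g(r)$, $a=rg'(r)$.

Suppose first that $r\le\sqrt8$.
Equation~\eqref{Dbound} gives $D^2\le4D$.
Also $\bE[L]\ge\psi\ge0$, because $\bE[L-\psi]$ is the relative entropy of the law of $Y$ with respect to $\nu$.
Hence $\bE[D^2]\le4(a-\bE[L])\le4a$.

Suppose next that $r>\sqrt8$.
Let $c$ be the maximum of $\cos\theta$ on the orbit, and put $K=rc-g(r)$.
Since $H\le rc$, we have $0\le D\le rc-L$, and so
\begin{align}
\bE[D^2]\le e^K\int(rc-L)^2e^{-(rc-L)}\,d\nu\le4e^{K-2}.
\end{align}
Convexity gives $a\ge g(r)\ge g(\sqrt8)\,r/\sqrt8$. It remains to prove
\begin{align}
e^{K-2}\le g(\sqrt8)\,\frac{r}{\sqrt8},
\qquad\text{where}\quad
e^{-K}=\int e^{-r(c-\cos\theta)}\,d\nu\ge\frac1q .
\label{remain}
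\end{align}
We use two elementary facts. The exponential function dominates its Taylor polynomials of odd degree. A trigonometric polynomial of degree less than $q$ has the same average on the orbit as on the circle.

For $q=2$, we have $e^{g(\sqrt8)}=\cosh\sqrt8>2$.
For $q=3$, the average of $\cos^3\theta$ is at least $-1/4$, so the cubic Taylor polynomial gives $e^{g(\sqrt8)}\ge3-8^{3/2}/24>2$.
In both cases $e^{K-2}\le3e^{-2}<\log2$, which proves Eq.~\eqref{remain}.
For $4\le q\le7$, the cubic polynomial gives $e^{g(\sqrt8)}\ge3$, while $e^{K-2}\le7e^{-2}<\log3$.

For $8\le q\le\infty$, the quintic polynomial gives $e^{g(s)}\ge1+s^2/4+s^4/64$, so $g(\sqrt8)\ge\log4$. Thus
\begin{align}
g(\sqrt8)\,r/\sqrt8\ge8^{-1/4}(\log4)\sqrt r>0.8\sqrt r .
\end{align}
To bound $K$, put $w(\theta)=\min\{1,e^{-r(c-\cos\theta)}\}$. Then $e^{-K}=\int w\,d\nu$, and $w(\theta)\ge e^{-r\theta^2/2}$ on $[-\pi,\pi]$.
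For finite $q$, the orbit cuts the circle into $q$ equal arcs, and on each arc $w$ attains its maximum at an endpoint. This is also true of an arc containing $0$, since $w=1$ at its nearer endpoint.
Bounding the maximum by the sum of the two endpoint values, and then using Chebyshev's inequality, we obtain
\begin{align}
2e^{-K}\ge\int_{-\pi}^{\pi}w(\theta)\frac{d\theta}{2\pi}
\ge\frac{1}{\sqrt{2\pi r}}\Bigl(1-\frac1{\pi^2r}\Bigr)
\ge\frac{0.96}{\sqrt{2\pi r}} .
\end{align}
For $q=\infty$ the first inequality is immediate.
It follows that $e^{K-2}\le5.5\,e^{-2}\sqrt r<0.8\sqrt r$.
This establishes Eq.~\eqref{remain}, and with it Theorem~\ref{first}.

\subsection{Proof of Theorem~\ref{second}}

If $q=2$, replacing $\omega_b$ by $\Re\omega_b$ leaves the model unchanged and produces a reference law of clock type. Case (iii) is therefore contained in case (ii).

\subsubsection{Reduction to a fixed amplitude}

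Write $\tilde\omega_b=Re^{i\theta}$.
Under $\nu$, we may take $\theta$ independent of $R$ and uniform, on the circle in case (i) and on the multiples of $2\pi/q$ in case (ii).
Let $e^{g(\kappa)}$ be the uniform average of $e^{\kappa\cos\theta}$.
Under the law~\eqref{NL}, the reference distribution of $R$ is reweighted by a factor proportional to $e^{g(\beta R)}$. Given $R$, the phase has weight $e^{\kappa\cos\theta}$ with $\kappa=\beta R$.
Since $|Y|=R$ is independent of $X$,
\begin{align}
\Gamma(\beta)=\bE[\Gamma_1(\beta R)],
\end{align}
where $\Gamma_1$ denotes $\Gamma$ for the reference law with $R=1$.

The function $g'$ is non-negative and non-decreasing on $[0,\infty)$.
For $\beta<\beta'$, the difference $g(\beta'R)-g(\beta R)=\int_\beta^{\beta'}Rg'(sR)\,ds$ is therefore non-decreasing in $R$.
By this monotone likelihood ratio, $R$ increases stochastically with $\beta$, and so does $\beta R$.
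It suffices to prove that $\Gamma_1(\kappa)$ is non-decreasing for $\kappa>0$.

\subsubsection{Isotropic disorder}

We use the construction of Refs.~\cite{GH,PY}.
Let $\mathsf P_x$ be the law of a planar Brownian motion $W$ started at $0$ with drift $x\in\mathbb{C}$.
Let $\tau_\kappa$ be the first time at which $|W|=\kappa$, which is almost surely finite, and put $Y_\kappa=W_{\tau_\kappa}/\kappa$.
For $|x|=1$, the Cameron--Martin formula gives, for the path stopped at $\tau_\kappa$,
\begin{align}
\frac{d\mathsf P_x}{d\mathsf P_0}=e^{\kappa\Re(Y_\kappa\bar x)}\,e^{-\tau_\kappa/2}.
\label{CM}
\end{align}
Under $\mathsf P_0$, rotation invariance makes $Y_\kappa$ uniform and independent of $\tau_\kappa$.
Under $\mathsf P_x$, the variable $Y_\kappa$ thus has density proportional to $e^{\kappa\Re(y\bar x)}$.
If the drift $X$ is drawn from $Q$, it follows that $\Gamma_1(\kappa)=\bE|\bE[f(X)\mid Y_\kappa]|^2$.

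Let $\kappa<\kappa'$. Then $Y_\kappa$ is a function of the path stopped at $\tau_{\kappa'}$.
In Eq.~\eqref{CM} at radius $\kappa'$, the only factor that involves $x$ is determined by $x$ and $Y_{\kappa'}$.
Hence the conditional law of $Y_\kappa$ given $Y_{\kappa'}$ does not depend on $x$, and
\begin{align}
\bE[f(X)\mid Y_\kappa]=\bE\bigl[\,\bE[f(X)\mid Y_{\kappa'}]\bigm|Y_\kappa\bigr].
\end{align}
Jensen's inequality yields $\Gamma_1(\kappa)\le\Gamma_1(\kappa')$, which proves case (i).

\subsubsection{Clock disorder: a network inequality}

Identify $G$ with $\mathbb{Z}/q\mathbb{Z}$. Then $Y$ is the sum of $X$ and an independent noise with law
\begin{align}
p(x)=\frac{t^{d(x)}}{S},\qquad
d(x)=\frac{1-\cos(2\pi x/q)}{1-\cos(2\pi/q)},\qquad
t=e^{-\kappa(1-\cos(2\pi/q))}\in(0,1),
\label{clock}
\end{align}
where $S=\sum_xt^{d(x)}$.
All Fourier coefficients $\hat p(n)=\sum_xp(x)e^{2\pi inx/q}$ are positive, as one sees by expanding $e^{\kappa\cos\theta}$ in powers of $e^{\pm i\theta}$.
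There is consequently a unique function $\ell$ satisfying the convolution equation
\begin{align}
\ell*p=t\,\partial_tp=(d-\bar d)\,p,\qquad\bar d=\sum_xd(x)p(x).
\label{ell}
\end{align}
It is real and even, and $\sum_x\ell_x=0$.

By treating real and imaginary parts separately, we may take $f$ real.
Put $m=Q*p$, $u=(fQ)*p$ and $h=u/m$, so that $\Gamma_1=\sum_yu(y)^2/m(y)$.
Since $t\partial_tm=\ell*m$ and $t\partial_tu=\ell*u$,
\begin{align}
-t\,\partial_t\Gamma_1
=\sum_{x,y}m(x)\,\ell_{y-x}\,(h_y^2-2h_xh_y)
=\sum_{x,y}m(x)\,\ell_{y-x}\,(h_x-h_y)^2 ,
\end{align}
where the last step uses $\sum_x\ell_x=0$.
Now $t$ decreases with $\kappa$, and $m$ is a mixture of translates of $p$. It is therefore enough to prove that, for every real function $h$,
\begin{align}
\mathcal E:=\sum_{\{x,y\}}\bigl(p(x)+p(y)\bigr)\,\ell_{y-x}\,[xy]\ge0,
\qquad[xy]:=(h_x-h_y)^2 .
\label{network}
\end{align}
The sum runs over unordered pairs of distinct points.
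To absorb negative terms we use the series law, a form of the Cauchy--Schwarz inequality: for positive $c,c_1,c_2$,
\begin{align}
c\,[xz]\le c_1[xy]+c_2[yz]\qquad\text{if}\quad\frac1c\ge\frac1{c_1}+\frac1{c_2}.
\label{series}
\end{align}

For $q=2,3$, only $\ell_1$ occurs in $\mathcal E$, and Eq.~\eqref{ell} at $x=0$ reads $(q-1)(1-t)\ell_1=\bar d>0$.
For $q=4$, we have $\hat p(1)=(1-t)/(1+t)$ and $\hat p(2)=\hat p(1)^2$, so $\hat\ell(2)=2\hat\ell(1)<0$.
Since $\hat\ell(1)=-2\ell_1-2\ell_2$ and $\hat\ell(2)=-4\ell_1$, we get $\ell_1>0$ and $\ell_2=0$.
Thus Eq.~\eqref{network} holds for $q\le4$.

\subsubsection{The case $q=5$}

Let $\gamma=d(2)=(3+\sqrt5)/2$ and $v=t^\gamma$.
Equation~\eqref{ell} at $x=0$ and $x=2$ becomes
\begin{align}
(1-t)\ell_1+(1-v)\ell_2&=(t+\gamma v)/S,\nonumber\\
(t-v)\ell_1+(1+t-2v)\ell_2&=v\bigl(\gamma+2(\gamma-1)t\bigr)/S .
\end{align}
The determinant is $\Delta=1-t-v-t^2+3tv-v^2=S^2\hat p(1)\hat p(2)>0$.
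The solution is $S\Delta\ell_1=tN_1$, $S\Delta\ell_2=t^2N_2$, where
\begin{align}
N_1(t)&=1+t-\gamma t^\gamma-\gamma t^{2\gamma-1}+2(\gamma-1)t^{2\gamma},\nonumber\\
N_2(t)&=-1+\gamma t^{\gamma-2}-t^{\gamma-1}-2(\gamma-1)t^\gamma+\gamma t^{2\gamma-2}.
\end{align}
Both functions vanish at $t=1$, and both have derivative $\gamma^2-3\gamma+1=0$ there.

We apply Descartes' rule of signs for real exponents~\cite{Jameson}: the number of positive zeros of a finite sum $\sum_jc_jt^{a_j}$ with $a_1<a_2<\cdots$, counted with multiplicity, is at most the number of sign changes of $(c_j)$.
The coefficients of $N_1$ change sign twice. Hence $N_1$ has no zero in $(0,1)$, and $\ell_1>0$.
Those of $N_2$ change sign three times, so $N_2$ has at most one zero in $(0,1)$.

To locate it, write $N_2=-1+t^{\gamma-2}k(t)$ with $k(t)=\gamma-t-2(\gamma-1)t^2+\gamma t^\gamma$.
On $(0,1)$ we have $t^{\gamma-1}\le t$, and thus $k'(t)\le-1+(\gamma-2)^2t<0$.
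Moreover $3^{2-\gamma}>3^{-5/8}>1/2$, which gives $k(1/3)>5\gamma/6-1/9>2$.
For $t\le1/3$ it follows that $t^{\gamma-3}k(t)\ge3^{3-\gamma}k(1/3)>3$, that is,
\begin{align}
N_2(t)>-1+3t\qquad(0<t\le1/3).
\label{N2}
\end{align}
Since $N_2(0+)=-1$ and $N_2(1/3)>0$, the zero lies in $(0,1/3)$, and $\ell_2>0$ on $[1/3,1)$.

If $\ell_2\ge0$, then Eq.~\eqref{network} is immediate. We may therefore assume $\ell_2<0$, so that $t<1/3$.
Then $v\le3^{-3/2}t<t/5$ and $N_1\ge1+t-\gamma v(1+v/t)\ge1$. By Eq.~\eqref{N2},
\begin{align}
0<s:=-\ell_2/\ell_1\le t(1-3t)\le1/12 .
\end{align}
The form to be bounded is
\begin{align}
\frac{S\mathcal E}{\ell_1}
&=(1+t)\bigl([01]+[04]\bigr)+(t+v)\bigl([12]+[34]\bigr)+2v[23]\nonumber\\
&\quad-s\Bigl\{(1+v)\bigl([02]+[03]\bigr)+(t+v)\bigl([24]+[13]\bigr)+2t[14]\Bigr\}.
\label{E5}
\end{align}
With $\eta=3t/2$, the series law gives
\begin{align}
[02]\le(1+\eta)[12]+(1+\eta^{-1})[01],\qquad
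[24]\le(1+\eta)[12]+(1+\eta^{-1})[14].
\end{align}
We apply these bounds, their images under $x\mapsto-x$, and finally $[14]\le2[01]+2[04]$.
The quantity subtracted in Eq.~\eqref{E5} is then at most $c_1([01]+[04])+c_2([12]+[34])$, where
\begin{align}
c_1&=s(1+\eta^{-1})(1+4t+5v)+4ts
\le\bigl(t+\tfrac23\bigr)(1-3t)(1+5t)+\tfrac t3\nonumber\\
&\le\tfrac{16}{15}\bigl(t+\tfrac23\bigr)+\tfrac t3\le1+t,\\
c_2&=s(1+\eta)(1+t+2v)\le t(1-3t)\bigl(1+\tfrac{3t}2\bigr)\bigl(1+\tfrac{7t}5\bigr)\le te^{-t/10}\le t .
\end{align}
The first line of Eq.~\eqref{E5} dominates these terms, so $\mathcal E\ge0$.

\subsubsection{The case $q=6$}

Here $d=(0,1,3,4,3,1)$ and $S=1+2t+2t^3+t^4$. The Fourier coefficients factorize:
\begin{align}
S\hat p(1)=(1+t)(1-t^3),\quad S\hat p(2)=(1-t)(1-t^3),\quad S\hat p(3)=(1+t)(1-t)^3 .
\end{align}
Fourier inversion of $\hat\ell=t\partial_t\log\hat p$ gives
\begin{align}
S\ell_1=\frac{t(1+t)(1+t^2)}{1-t},\qquad
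S\ell_2=-\frac{t^2(1-t^2)}{1+t+t^2},\qquad
S\ell_3=\frac{2t^3}{1-t^2},
\end{align}
which can also be checked by substitution into Eq.~\eqref{ell}. Put
\begin{align}
s=-\frac{\ell_2}{\ell_1}=\frac{t(1-t)^2}{(1+t^2)(1+t+t^2)},\qquad
\rho=\frac{\ell_3}{\ell_1}=\frac{2t^2}{(1+t)^2(1+t^2)},
\end{align}
and $\sigma=(1+t^3)s$. Discarding some non-negative terms, we have
\begin{align}
\frac{S\mathcal E}{\ell_1}
&\ge[01]+[05]+t\bigl([12]+[45]\bigr)+t^3\bigl([23]+[34]\bigr)+\rho[03]\nonumber\\
&\quad-\sigma\bigl([02]+[04]\bigr)-t\sigma\bigl([13]+[35]\bigr)-2ts[15]-2t^3s[24].
\label{E6}
\end{align}
The bound $s\le t(1-t)^2$ gives $s\le1/4$ and $ts\le1/16$. Furthermore,
\begin{align}
\frac1\sigma\ge\frac{1+t}{t(1-t)^2}\ge\frac{(1+t)(1+2t+3t^2+4t^3)}{t}.
\end{align}
Since $2/\rho=(1+t)(1+t+t^2+t^3)/t^2$, this implies both $1/\sigma\ge3+1/t$ and $1/(t\sigma)\ge4+2/\rho$.
The series law~\eqref{series} now yields
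\begin{align}
\sigma[02]&\le\tfrac13[01]+t[12],
&t\sigma[13]&\le\tfrac14[01]+\tfrac\rho2[03],\nonumber\\
\sigma[04]&\le\tfrac13[05]+t[45],
&t\sigma[35]&\le\tfrac14[05]+\tfrac\rho2[03],\nonumber\\
2ts[15]&\le\tfrac14[01]+\tfrac14[05],
&2t^3s[24]&\le t^3[23]+t^3[34].
\end{align}
Because $1/3+1/4+1/4<1$, the six right-hand sides add up to at most the positive part of Eq.~\eqref{E6}.
Hence $\mathcal E\ge0$, and Theorem~\ref{second} is proved.

\subsection{Proof of Theorem~\ref{fail}}

Let $\zeta=e^{2\pi i/q}$ and write $\tilde\omega_{ij}=e^{i\alpha}\zeta^{n_{ij}}$, with $\alpha=0$ in part (a).
The variables $n_{12},n_{23},n_{31}\in\mathbb{Z}/q\mathbb{Z}$ are independent.
Given these variables, the triple $\omega$ in Eq.~\eqref{bayes} is uniform among the triples in $\{e^{i\alpha}\zeta^n\}^3$ with product $e^{3i\alpha}\zeta^{n_{12}+n_{23}+n_{31}}$.
Since $e^{i(\phi_1-\phi_2)}=\tilde\omega_{12}/\omega_{12}$, we obtain
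\begin{align}
C=\bE\bigl|\bE[\zeta^{n_{12}}\mid n_{12}+n_{23}+n_{31}]\bigr|^2 .
\label{triangle}
\end{align}
This is a finite sum of ratios $|u|^2/m$ with $|u|\le m$, where $u$ and $m$ are polynomials in the three laws and $0/0$ is read as $0$. It is therefore continuous in these laws.
For $|\alpha|<\pi/q$, the law of $n_{31}$ concentrates at $0$ as $\beta_{31}\to\infty$.
It thus suffices to prove the strict inequality with $n_{31}=0$.
Let $Q$ and $p$ now denote the laws of $n_{12}$ and $n_{23}$.

\emph{Part (a).}
Take $\beta_{23}=\lambda\beta_{12}$.
In the notation of Eq.~\eqref{clock}, $Q(x)\propto\epsilon^{d(x)}$ and $p(x)\propto t^{d(x)}$, where $\epsilon=e^{-\beta_{12}(1-\cos(2\pi/q))}$ and $t=\epsilon^\lambda$.
We compare $\lambda=9/20$ with $\lambda=1/2$ as $\epsilon\to0$ at fixed $q$. Both normalizing constants tend to $1$.
For $q\ge7$ and $x\notin\{0,\pm1\}$,
\begin{align}
d(x)\ge\gamma:=d(2)=2+2\cos(2\pi/q)>3.24 .
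\label{gamma}
\end{align}
Equation~\eqref{triangle} can be written as $C=A+2\Re\,\bE[\zeta^{n_{12}}]-1$, where only $A$ depends on $\lambda$ and
\begin{align}
A=\sum_y\frac{|u(y)|^2}{m(y)},\qquad
u(y)=\sum_{x\ne0}(\zeta^x-1)Q(x)p(y-x),\qquad m=Q*p .
\end{align}

For $y\in\{0,\pm1\}$, we have $u(y)=O(\epsilon)$ and $m(y)\ge Q(0)p(y)\ge t/2$ for small $\epsilon$.
For every other $y$, we have $|u(y)|^2/m(y)\le2|u(y)|=O(\epsilon t+\epsilon^\gamma)$.
Thus $A=O(\epsilon^2/t+\epsilon t+\epsilon^\gamma)$, and in particular
\begin{align}
A=O(\epsilon^{3/2})\qquad(\lambda=1/2).
\end{align}

For $\lambda=9/20$, consider $y=2$.
The product $Q(x)p(2-x)$ is asymptotic to $\epsilon t=\epsilon^{29/20}$ for $x=1$, and it is $O(t^\gamma+\epsilon^\gamma)$ for all other $x$.
By Eq.~\eqref{gamma}, $9\gamma/20>29/20$, so $x=1$ dominates both $u(2)$ and $m(2)$. Hence
\begin{align}
A\ge\bigl(|\zeta-1|^2+o(1)\bigr)\,\epsilon^{29/20}\qquad(\lambda=9/20).
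\end{align}
For large $\beta_{12}$, the correlation is therefore strictly smaller at $\beta_{23}=\beta_{12}/2$ than at $\beta_{23}=9\beta_{12}/20$.

\emph{Part (b).}
Take $\alpha=-\pi/q+\delta$ with small $\delta>0$, and set
\begin{align}
\beta_{12}=\frac{4}{2\sin(\pi/q)\sin\delta},\qquad
\beta_{23}=\frac{k}{2\sin(\pi/q)\sin\delta},\qquad k\in\{1,2\}.
\end{align}
The common denominator equals $\cos\alpha-\cos(\alpha+2\pi/q)$.
For $n\ne0,1$, the gap $\cos\alpha-\cos(\alpha+2\pi n/q)$ has a positive limit as $\delta\to0$.
Thus $Q$ and $p$ converge to the laws on $\{0,1\}$ with $Q(1)/Q(0)=e^{-4}$ and $p(1)/p(0)=e^{-k}$.
Since $q\ge3$, in this limit the sum $n_{12}+n_{23}$ determines $n_{12}$ unless the sum equals $1$.
With $w_0=Q(0)p(1)$ and $w_1=Q(1)p(0)$, the limiting value of $1-C$ is
\begin{align}
|\zeta-1|^2\frac{w_0w_1}{w_0+w_1}
=\frac{|\zeta-1|^2}{(1+e^{-4})(1+e^4+e^k+e^{4-k})}.
\end{align}
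This is strictly larger for $k=2$ than for $k=1$.
By continuity, the same is true for small $\delta>0$, which proves Theorem~\ref{fail}.

\subsection{Proof of Remark~\ref{dependent}}

Let $q=n^3$, identify $\Phi$ with $\mathbb{Z}/q\mathbb{Z}$, and let $\Phi_0$ be the subgroup of multiples of $n$, which has $n^2$ elements.
Define $V$ by taking the function equal to $2$ on $\Phi_0$, to $3$ on $\{1,\dots,n-1\}$ and to $0$ elsewhere, and subtracting its mean.
On two sites, with $x=\phi_1-\phi_2$, consider
\begin{align}
U=-\beta V(x+\theta)-\beta'\Re\bigl[\omega e^{2\pi ix/n}\bigr].
\end{align}
Here $\omega$ is independent of $\theta$, and its reference law is uniform on the $n$-th roots of unity.
As $\beta'\to\infty$, the probability that $\omega=1$ tends to one while $\log Z-\beta'$ stays bounded. Hence
\begin{align}
P-\beta'\to\E\Bigl[\log\frac1q\sum_{x\in\Phi_0}e^{\beta V(x+\theta)}\Bigr]
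=\psi(\beta)-\mathcal H(\beta),
\end{align}
where $\psi(\beta)=\log(q^{-1}\sum_xe^{\beta V(x)})$ and $\mathcal H(\beta)$ is the Shannon entropy of $\theta$ modulo $n$.

At $\beta=\log n+s$, the three sets in the definition of $V$ have total weights proportional to $n^4e^{2s}$, $(n-1)n^3e^{3s}$ and $O(n^3)$.
All non-zero residues of $\theta$ modulo $n$ are equally likely. For fixed $s$ and $n\to\infty$, it follows that
\begin{align}
\mathcal H(\log n+s)=\Bigl(\frac{e^s}{1+e^s}+o(1)\Bigr)\log n .
\end{align}
On the other hand, $|\psi'|\le3$.
Choosing first $n$ and then $\beta'$ large, we find that the pressure is strictly smaller at $\beta=\log n+1$ than at $\beta=\log n$.

\section{Conclusion}

For gauge glasses with independent couplings and finite exponential moments, the two Griffiths inequalities on the Nishimori line behave differently once the Gaussian assumption is removed.
The first requires nothing beyond gauge symmetry.
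The second holds for isotropic disorder and for clock disorder with at most six states, but it is not a consequence of gauge symmetry alone.
The counterexample indicates where the threshold comes from: $q=7$ is the first value at which a phase error of two steps costs more than three times the energy of a one-step error.

Two questions are not settled here.
First, our counterexamples vary a single local inverse temperature. They do not decide whether correlations in the clock model with $q\ge7$ are monotone when all bonds share a common $\beta$.
Second, we have not extended the convexity of the pressure or the Gibbs--Bogoliubov inequality of Ref.~\cite{OO}.
Kireeva and Mourrat~\cite{KM} showed that a closely related concavity property of mutual information can fail for non-Gaussian channels, so a non-Gaussian variational bound may need a different argument.

\end{document}
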